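\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ot}{\widetilde O}
\newcommand{\pol}{\mathfrak p}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Exact Limit of the Minimum $\ell_q$-norm Interpolant Estimator with Neural Features via a Moving Feature Space Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
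\maketitle

\begin{abstract}
This paper determines the limit of the minimum $\ell_q$-norm interpolant built on the neurons of a wide two-layer network. The input dimension $d$ is large, the sample size $N$ lies between two consecutive powers of $d$, and $1+d^{-1+\varepsilon}\lesssim q\le2$. For every target with bounded moments, the interpolant of the noisy data approaches in $L_2$ the solution of an explicit deterministic convex problem. This gives a necessary and sufficient condition for benign overfitting and a phase diagram in $(N,q)$. For fixed $q$, the Banach space estimator has the same limit as kernel interpolation. As $q\to1$ it learns features: the degree $l$ part of a multi-index target is recovered when $N\gg d^l(q-1)^{l-1}$ and lost when $N\ll d^l(q-1)^{l-1}$. The first of these transitions has a sharp threshold, which we compute. The proof works beyond the Dvoretzky--Milman regime, through a feature space decomposition that changes with every sample.
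\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks can fit noisy data exactly and still predict well. They can also adapt to low-dimensional structure in the target. The first property, \emph{benign overfitting}, is well understood for linear and kernel regression \cite{BLLT,GMMM}. Kernel methods lack the second property, \emph{feature learning}, and this is the main reason for describing shallow networks by reproducing kernel Banach spaces \cite{Bach,BDRV}. We study both properties in the scale of Banach spaces that joins the kernel norm to the variation norm of a two-layer network.

\paragraph{The estimator.}
Let $\mu$ be the uniform law on $S^{d-1}$. We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\sim\mu$ and $Y=f^*(X)+\xi$. Let $\phi$ be an activation function, $\pi$ the uniform law on $\sqrt d\,S^{d-1}$, and $\phi_w(x)=\phi(w\cdot x)$. A network of infinite width is a function $Ta=\int a(w)\phi_w\,d\pi(w)$. We study
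\begin{equation}\label{eq:est}
\hat f=T\hat a,\qquad \hat a=\argmin\bigl(\|a\|_{L_q(\pi)}:\ Ta(X_i)=Y_i\text{ for all }i\le N\bigr).
\end{equation}
Its version of width $p$ is $\hat f_p=\sum_{j\le p}\hat\beta_j\phi_{w_j}$, where $w_1,\dots,w_p\sim\pi$ are independent and $\hat\beta$ is the interpolating vector of least $\ell_q$-norm. This is the solution selected by mirror descent on the second layer \cite{GLSS}.

\paragraph{Literature review.}
For $q=2$, \eqref{eq:est} is kernel interpolation. Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM} proved that, with $N$ between $d^k$ and $d^{k+1}$, it learns the projection of $f^*$ on polynomials of degree at most $k$ and nothing else; see \cite{MMM} for finite width. Celentano, Misiakiewicz and Montanari \cite{CMM} proposed \eqref{eq:est} with $q<2$ as a way past the limitations of kernels. They showed that polynomial width suffices to approximate it for fixed $q>1$. Sample complexity bounds for these spaces are given in \cite{CLW}. We know of no earlier determination of the risk of \eqref{eq:est} for $1<q<2$.

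In linear regression, non-Euclidean interpolants have been analyzed for Gaussian designs \cite{KZSS,DRSY} and recently beyond them \cite{KB,BS,ALSS}. Our starting point is the work of Adamczak, Lecu\'e, Shang and Strzelecka \cite{ALSS}. They give sufficient conditions for benign overfitting of the minimum $\ell_q$-norm interpolant, and present them as a first step towards the Banach spaces of shallow networks.

\paragraph{The feature space decomposition method.}
In \cite{ALSS} the feature space is split into an estimation part and a noise absorption part. When $N$ is below the Dvoretzky dimension of the second part, the cost of absorbing a residual is comparable to its Euclidean norm. The interpolant then acts on the first part like a regularized estimator. Three obstacles arise for \eqref{eq:est}. The two parts are not independent. An exact limit needs the absorption cost with its exact constant. Finally, feature learning turns out to begin only where the Dvoretzky--Milman condition ends.

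\paragraph{Our contributions.}

\emph{The regularized estimator behind $\hat f$.} Theorem~\ref{thm:main} identifies it exactly. The whole effect of interpolating $N$ noisy samples is captured by one extra Gaussian coordinate attached to each neuron.

\emph{A characterization of benign overfitting.} The excess risk vanishes if and only if $f^*$ can be approximated in $L_2$ by networks of norm $o(\sqrt{(q-1)N})$ (Corollary~\ref{cor:BO}).

\emph{The phase diagram.} No fixed $q<2$ improves on the kernel limit, for any target. Exponents close to $1$ do, in the following way. We write $P_{\le l}$ for the projection on polynomials of degree at most $l$.

\begin{Theorem}[See Corollary~\ref{cor:stairs}]\label{thm:intro}
Let $\phi$ be Lipschitz with no vanishing Hermite coefficient, and let $\xi\sim\mathcal N(0,\sigma_\xi^2)$, $\sigma_\xi>0$. Let $f^*(x)=g(\sqrt d\,x_1,\dots,\sqrt d\,x_{d_0})$ for a fixed function $g$ of polynomial growth. Take $N=\lceil d^s\rceil$ and $q=1+d^{-t}$, where $s>1$, $0\le t<1$, and neither $s$ nor $(s-t)/(1-t)$ is an integer. Then, in probability,
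\[
\|\hat f-P_{\le l}f^*\|_{L_2(\mu)}\longrightarrow0,\qquad l=\Bigl\lfloor\frac{s-t}{1-t}\Bigr\rfloor .
\]
\end{Theorem}

The estimator is rotation equivariant, so it does not know the relevant coordinates. For $t$ close to $1$ it nevertheless learns any fixed polynomial link from $d^{1.01}$ noisy samples, while fitting all of them.

\paragraph{Structure of the paper.}
Section~\ref{sec:main} states the results and outlines the proof. Section~\ref{sec:prel} collects preliminaries. Sections~\ref{sec:abs} and~\ref{sec:est} treat the noise absorption part and the estimation part. Section~\ref{sec:cor} proves the corollaries. The appendix contains a scalar computation and the passage to finite width.

\paragraph{Notation.}
Limits are taken as $d\to\infty$. We put $r=q/(q-1)$. The variable $Z$ is standard Gaussian and independent of everything else, and $\gamma_r=\|Z\|_r\sim\sqrt r$. Here $\sim$ between numbers means equality up to constants. Constants $c,C$ depend only on the fixed data of Assumption~\ref{ass} and on fixed degrees. We write $\ip{\cdot,\cdot}$ for the $L_2$ inner product under the law of $(X,Y)$, and $\ip{\cdot,\cdot}_N$ for its empirical version. Thus $T^*h(w)=\ip{h,\phi_w}$. The projection on spherical harmonics of degree $l$ is $P_l$, and $P_{>l}=I-P_{\le l}$. The coefficients of $\phi$ in the orthonormal Hermite basis are $c_0,c_1,\dots$.

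\section{Main results}\label{sec:main}

\begin{Assumption}\label{ass}
The integer $k\ge1$, the number $\varepsilon>0$, the function $\phi$ and the law of $\xi$ are fixed.
\begin{itemize}
\item[$(A_1)$] $d^{k+\varepsilon}\le N\le d^{k+1-\varepsilon}$ and $2\le r\le d^{1-\varepsilon}$.
\item[$(A_2)$] $\phi$ is Lipschitz and not affine.
\item[$(A_3)$] $f^*$ may depend on $d$, and $\sup_d\|f^*\|_j<\infty$ for every $j<\infty$.
\item[$(A_4)$] $\xi$ is independent of $X$ and centered, with variance $\sigma_\xi^2$ and finite moments of all orders. It has a bounded density which is bounded away from zero on compact sets.
\end{itemize}
\end{Assumption}

Let $\psi_w=P_{>k}\phi_w$ and $\tau=\|\psi_w\|_2$. This number does not depend on $w$, and $\tau^2\to\sum_{l>k}c_l^2>0$. For a function $b(w,Z)$ write $\bar b(w)=\E_Zb(w,Z)$. Consider the deterministic convex problem
\begin{equation}\label{eq:pop}
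\M=\min\Bigl(\|b\|_q:\ \|Y-T\bar b(X)\|_2\le\frac{\tau}{\sqrt N}\,\E[bZ]\Bigr),
\end{equation}
where $\|b\|_q$ and $\E[bZ]$ are taken over $w\sim\pi$ and $Z$. It has a unique minimizer $b$ (Lemma~\ref{lem:dual}), and we set $f_\circ=T\bar b$. The mean of $b$ in $Z$ predicts, while its correlation with $Z$ pays for the residual. For $q=2$, $f_\circ$ is population kernel ridge regression with parameter $\tau^2/N$.

\begin{Theorem}[Exact limit]\label{thm:main}
Under Assumption~\ref{ass}, in probability,
\[
\|\hat f-f_\circ\|_2\longrightarrow0\qquad\text{and}\qquad \|\hat a\|_q/\M\longrightarrow1 .
\]
In particular, the excess risk of $\hat f$ is $\|f_\circ-f^*\|_2^2+o_\PP(1)$. Moreover, there is $A=A(k)$ such that $\|\hat f_p-f_\circ\|_2\to0$ in probability whenever $p\ge d^{Ar}$.
\end{Theorem}

Assumption~\ref{ass} is in force in the rest of the paper.

\subsection{A necessary and sufficient condition for benign overfitting}

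\begin{Corollary}\label{cor:BO}
Let $c_0\ne0$ and $\mathcal K=\inf_a\bigl(\|f^*-Ta\|_2+\sqrt{r/N}\,\|a\|_q\bigr)$. Then
\[
c\,\mathcal K^2-o_\PP(1)\le\|\hat f-f^*\|_2\le C\sqrt{\mathcal K}+o_\PP(1).
\]
Hence the excess risk of $\hat f$ tends to zero in probability if and only if $\mathcal K\to0$.
\end{Corollary}

\subsection{From kernel regression to feature learning}

The relevant parameters are $\alpha_j=Nr^{j-1}/d^j$, which decrease with $j$.

\begin{Corollary}\label{cor:stairs}
Let $l\ge k$ be fixed, with $c_0,\dots,c_l\ne0$ and $\alpha_{l+1}\to0$. Then $\|\hat f-P_{\le l}f^*\|_2\to0$ in probability in each of the following cases:
\begin{enumerate}
\item $l=k$, and $f^*$ is arbitrary;
\item $\alpha_l\to\infty$, and $f^*$ depends on a bounded number of coordinates.
\end{enumerate}
\end{Corollary}

The first case contains every fixed $q\in(1,2]$, and more generally $q-1=d^{-o(1)}$. Theorem~\ref{thm:main} also covers the transitions $\alpha_l\sim1$. We work out the first one.

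\begin{Corollary}[Sharp onset of feature learning]\label{cor:onset}
Let $k=1$, $c_0c_1c_2\ne0$ and $f^*(x)=g(\sqrt d\,x_1)$. Here $g$ is a fixed continuous function of polynomial growth, with Hermite coefficients $g_j$ and $g_2\ne0$. Suppose that $Nr/d^2\to\alpha\in(0,\infty)$, and put
\[
\alpha_c=\frac{\bigl(\sum_{j\ge2}c_j^2\bigr)\bigl(\sigma_\xi^2+\sum_{j\ge2}g_j^2\bigr)}{4\,c_2^2\,g_2^2}.
\]
If $\alpha\le\alpha_c$, then $\|\hat f-P_{\le1}f^*\|_2\to0$ in probability, so the excess risk tends to the kernel value $\sum_{j\ge2}g_j^2$. If $\alpha>\alpha_c$, then with probability tending to one the excess risk is below this value by a positive constant.
\end{Corollary}

\subsection{Comparison with the literature}

\paragraph{Comparison with \cite{ALSS}.}
When $c_{l+1}\ne0$, the set $\{P_{>l}Ta:\|a\|_q\le1\}$ has Gaussian mean width of order $\sqrt r$ and radius of order $(r/d)^{(l+1)/2}$. Its Dvoretzky dimension $d_*$ therefore satisfies $N/d_*\sim\alpha_{l+1}$. The analysis of \cite{ALSS} needs an estimation space of dimension below $N$, which here means $l\le k$, together with $N\lesssim d_*$. By Corollary~\ref{cor:stairs}, the range $N\ll d_*$ is the kernel regime. In the second case of that corollary with $l>k$, no splitting by degree meets both requirements.

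\paragraph{Comparison with \cite{GMMM,CMM}.}
For $q=2$ we recover the limit found in \cite{GMMM}, whose proof uses the closed form of the estimator. Our passage to finite width is in the spirit of \cite{CMM}. Theorem~\ref{thm:main} adds the statistical side: while the width $d^{Ar}$ is polynomial, the limit is the kernel one. We do not treat $q>2$, $q-1\le d^{-1+o(1)}$, or $N$ close to an integer power of $d$.

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

\begin{Proposition}[Noise absorption]\label{prop:abs}
For every $\eta>0$, with probability tending to one, some $a$ with $\|a\|_q\le(1+2\eta)\M$ interpolates the data.
\end{Proposition}

\begin{Proposition}[Estimation]\label{prop:est}
Let $\eta_d\to0$, and let $\mathcal I$ be the set of interpolating functions $Ta$ with $\|a\|_q\le(1+\eta_d)\M$. Then $\sup_{f\in\mathcal I}\|f-f_\circ\|_2\to0$ in probability.
\end{Proposition}

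For Proposition~\ref{prop:abs} we start from the solution of \eqref{eq:pop} and absorb the samples one at a time. The current coefficient defines a density $\rho$ on neurons. Its entropy is $O(r)\ll d$, so the covariance of the features under $\rho$ has few large eigenvalues. Their eigenvectors, the low-degree polynomials and the past samples span a space of small dimension, and we absorb the new sample orthogonally to it. This is the moving decomposition. The heat equation provides two almost conserved quantities, which keep the norm at its optimal value. Moving orthogonally to a list of constraints is an idea from discrepancy theory \cite{LM}, and the evolving density resembles stochastic localization \cite{Eld}.

For Proposition~\ref{prop:est} we use the residuals of $f_\circ$ as a dual certificate. The samples with small residual play almost no role in it. They can therefore serve as a test set for all nearly optimal interpolants at once.

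\section{Preliminaries}\label{sec:prel}

Put $\delta=d^{-\varepsilon/2}$, so that $r/d$, $r/N$ and $N/d^{k+1}$ are at most $\delta^2$. A quantity is \emph{negligible} if it is $O(d^{-A})$ for every $A$. An event is \emph{overwhelming} if its complement has negligible probability. All moments of $Y$ are bounded, so we can fix $\Lambda=d^{o(1)}$ with $\Lambda\ge e^{\sqrt{\log d}}$ such that $\{|Y|\le\Lambda\}$ is overwhelming. The notation $\Ot$ hides a fixed power of $\Lambda$.

\subsection{Spherical harmonics}

We use the following standard facts; see \cite{GMMM}. The dimension $D_l$ of the harmonics of degree $l$ increases with $l$, and $D_l=(1+o(1))d^l/l!$ for fixed $l$. On these harmonics $T^*g(w)=\lambda_lg(w/\sqrt d)$. With $Q_l$ the Gegenbauer polynomial normalized by $Q_l(1)=1$,
\[
\ip{P_l\phi_w,P_l\phi_{w'}}=\lambda_l^2D_l\,Q_l(w\cdot w'/d),\qquad \lambda_l\sqrt{D_l}\to c_l,\qquad \sum_l\lambda_l^2D_l\to\E\phi(Z)^2 .
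\]
Since $\psi_w(x)$ depends only on $w\cdot x$, for every $x$ we have
\begin{equation}\label{eq:diag}
\int\psi_w(x)^2\,d\pi(w)=\int\psi_w(x)\phi_w(x)\,d\pi(w)=\tau^2 .
\end{equation}
A polynomial $\pol$ of degree at most $L$ on a sphere satisfies \cite{Bec}
\begin{equation}\label{eq:hyper}
\|\pol\|_j\le(j-1)^{L/2}\|\pol\|_2,\qquad j\ge2 .
\end{equation}
By Minkowski's inequality this also holds for polynomials with values in a Hilbert space. Finally, $Q_l(t)=\E(t+i\sqrt{1-t^2}\,U)^l$, where $U$ is a coordinate of a uniform point of $S^{d-2}$. The squared modulus of $t+i\sqrt{1-t^2}\,U$ is at most $\min(1,t^2+U^2)$, so
\begin{equation}\label{eq:gegen}
|Q_l(t)|\le C_j(|t|+d^{-1/2})^j\qquad\text{for all }l\ge j .
\end{equation}

\begin{Lemma}\label{lem:harm}
Let $L$ be fixed, and let $\pol$ be a polynomial of degree at most $L$ on $\sqrt d\,S^{d-1}$. Then
\[
\|P_{>L}T\|_{q\to2}=\|T^*P_{>L}\|_{2\to r}\le C(r/d)^{(L+1)/2},\qquad \sqrt r\,\|\nabla\pol\|_r\le C\|\pol\|_r ,
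\]
where $\nabla$ is the spherical gradient.
\end{Lemma}

\begin{proof}
By \eqref{eq:hyper}, $\|T^*P_l\|_{2\to r}\le C(r/d)^{l/2}$ for $L<l\le2L+1$. For the remaining degrees, \eqref{eq:gegen} and H\"older's inequality on $\pi\otimes\pi$ give
\[
\|P_{>2L+1}Ta\|_2^2\le C\|a\|_q^2\,\bigl\|(|w\cdot w'|/d+d^{-1/2})^{2L+2}\bigr\|_r\le C\|a\|_q^2(r/d)^{L+1}.
\]
On a great circle, $\pol$ is a trigonometric polynomial $g$ of degree at most $L$, so $\|g'\|_r\le L\|g\|_r$ by Bernstein's inequality \cite{Zyg}. Averaging over great circles gives $\sqrt d\,\|\nabla\pol\cdot e\|_r\le L\|\pol\|_r$, where $e$ is a uniform unit tangent vector. The left side is at least $c\sqrt r\,\|\nabla\pol\|_r$ because $r\le d$.
\end{proof}

Call a scalar or Hilbert-valued function $g$ on $S^{d-1}$ \emph{tame} if for every $A$ there is $L$ with $\|P_{>L}g\|_2=O(d^{-A})$. For families of functions this is meant uniformly. By Lemma~\ref{lem:harm}, $Ta$ is tame when $\|a\|_q\le d^{C}$. Applying \eqref{eq:hyper} to $P_{\le L}g$ shows that, for $1/d\le t\le d$,
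\begin{equation}\label{eq:tame}
g\text{ tame and }\|g\|_2\le t\quad\Longrightarrow\quad\|(|g|-\Lambda t)_+\|_2\text{ is negligible}.
\end{equation}
In that case $\{|g(X)|\le2\Lambda t\}$ is overwhelming.

\subsection{The dual of the deterministic problem}

For a square integrable function $h$ of $(X,Y)$ put
\[
m_h=\frac{\sqrt N}{\tau}\,T^*h,\qquad \ell(h)=\bigl\|\,m_h(w)+\|h\|_2\,Z\,\bigr\|_r .
\]
The function $\E|m+sZ|^r$ is convex and even in each of $m$ and $s$. Hence $\ell$ is a norm, and $\ell(h)\ge\max(\|m_h\|_r,\gamma_r\|h\|_2)$. By weak compactness, $\ip{h,Y}/\ell(h)$ has a maximizer. From now on $h$ is such a maximizer with $\|h\|_2=1$, and
\[
m=m_h,\qquad H=m+Z,\qquad \ell_*=\|H\|_r,\qquad y_*=\ip{h,Y}.
\]

\begin{Lemma}\label{lem:dual}
We have $\M=\sqrt N\,y_*/(\tau\ell_*)$, and the unique minimizer in \eqref{eq:pop} is $b=\M|H/\ell_*|^{r-1}\sgn H$. With $\Delta=\tau\E[bZ]/\sqrt N$,
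\begin{equation}\label{eq:KKT}
Y-f_\circ(X)=\Delta h,\qquad y_*-\Delta=\ip{h,f_\circ}\ge0 .
\end{equation}
Moreover, $\sigma_\xi\le\Delta\le y_*\le C$ and $\gamma_r\le\ell_*\le\gamma_r\,y_*/\Delta$. In particular, $\M\sim\sqrt{N/r}$, $\|f_\circ\|_2\le C$, and $f_\circ$ is tame.
\end{Lemma}

\begin{proof}
Define $b$ by the stated formulas. Differentiating $\ip{h,Y}/\ell(h)$ in a direction $g$ gives
\[
\ip{g,Y}=\frac{\tau}{\sqrt N}\E\bigl[b\,(m_g+\ip{h,g}Z)\bigr]=\ip{g,T\bar b}+\Delta\ip{g,h}.
\]
So $Y-T\bar b=\Delta h$. Since $b$ increases with $Z$, we have $\Delta>0$, and $b$ is feasible. Any feasible $b'$ satisfies
\[
y_*\le\ip{h,T\bar b'}+\|Y-T\bar b'\|_2\le\frac{\tau}{\sqrt N}\E[b'H]\le\frac{\tau\ell_*}{\sqrt N}\|b'\|_q .
\]
Thus $b$ is a minimizer, and it is unique by strict convexity of $L_q$. The function $\bar b$ has the sign of $m$, so $\ip{h,f_\circ}\ge0$. Next, $\Delta^2=\sigma_\xi^2+\|f^*-f_\circ\|_2^2$ and $y_*\le\|Y\|_2$. Finally, H\"older's inequality gives $\Delta\le\tau\M\gamma_r/\sqrt N=y_*\gamma_r/\ell_*$.
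\end{proof}

\section{Control of the noise absorption part}\label{sec:abs}

We use signed neurons $\theta=(w,\pm)$, with $\phi_\theta=\pm\phi_w$ and $\psi_\theta=\pm\psi_w$. In this section, integrals and $L_j$-norms in $\theta$ refer to the product of $\pi$ with the counting measure on the signs, and $Ta=\int a\phi_\theta$. The coefficient $a(w,+)-a(w,-)$ represents the same function. Its $L_q(\pi)$-norm is at most $\|a\|_q$ if $a\ge0$, and at most $2\|a\|_q$ in general. For $r=2$ we read $r/(r-2)$ as $\infty$.

\subsection{Absorbing one sample}

\begin{Lemma}\label{lem:one}
Let $\rho$ be a probability density with $\|\rho\|_{r/(r-2)}\le C$. Let $E\subset L_2(\rho)$ be a subspace of dimension at most $N+3$, and let $|\chi|\le1$ be a function of $\theta$. With overwhelming probability over $X\sim\mu$, uniformly in $\rho,E,\chi$, there is $u\in L_2(\rho)$ orthogonal to $E$ such that
\begin{itemize}
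\item[(a)] $T(\rho u)(X)=\tau^2$ and $\|T(\rho u)\|_2^2\le Cd^{-k-1}$;
\item[(b)] $\int\rho\,(u^2-\tau^2)$ and $\int\rho\chi\,(u^2-\tau^2)$ are $\Ot(\delta)$;
\item[(c)] $\|(|u|-C\Lambda)_+\|_{L_2(\rho)}$ is negligible.
\end{itemize}
\end{Lemma}

\begin{proof}
\emph{Step 1: transport.} By Jensen's inequality, the marginal density $\bar\rho$ of $w$ satisfies
\[
\int\bar\rho\log\bar\rho\,d\pi\le\tfrac r2\log\|\bar\rho\|_{r/(r-2)}\le Cr .
\]
The measure $\pi$ satisfies Talagrand's inequality $W_2^2(\bar\rho\pi,\pi)\le C\int\bar\rho\log\bar\rho\,d\pi$ \cite{OV}. So $\theta\sim\rho$ can be coupled with $w'\sim\pi$ in such a way that $\E|w-w'|^2\le Cr$. Then $\E\|\phi_w-\phi_{w'}\|_2^2\le Cr/d\le C\delta^2$.

The maps $x\mapsto(w-w')\cdot x$ and $x\mapsto P_{\le k}(\phi_w-\phi_{w'})(x)$ are polynomials with values in $L_2$ of the coupling, and their norms are $O(\delta)$. They control $\phi_w(x)-\phi_{w'}(x)$ and $\psi_w(x)-\psi_{w'}(x)$. By \eqref{eq:diag} and \eqref{eq:tame}, with overwhelming probability,
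\begin{equation}\label{eq:step1}
\int\rho\,\psi_\theta(X)^2=\tau^2+\Ot(\delta),\qquad\int\rho\,\psi_\theta(X)\phi_\theta(X)=\tau^2+\Ot(\delta),\qquad\int\rho\,\phi_\theta(X)^2\le C .
\end{equation}
The same argument for the density proportional to $(2+\chi)\rho$ gives $\int\rho\chi(\psi_\theta(X)^2-\tau^2)=\Ot(\delta)$.

\emph{Step 2: the decomposition adapted to $\rho$.} Let $\Psi u=\int\rho u\psi_\theta$, an operator from $L_2(\rho)$ to $L_2(\mu)$. Take $\vartheta=Cd^{-k-1}$ with $\vartheta\ge4\max_{l>k}\lambda_l^2$. Let $\Pi$ be the spectral projection of $\Psi\Psi^*$ on $(\vartheta,\infty)$. By the coupling,
\[
\sqrt{\vartheta\rank\Pi}\le\Bigl(\int\rho\|\Pi\psi_\theta\|_2^2\Bigr)^{1/2}\le C\delta+\Bigl(\int\|\Pi\psi_{w'}\|_2^2\,d\pi\Bigr)^{1/2}\le C\delta+\tfrac12\sqrt{\vartheta\rank\Pi}.
\]
Hence all these quantities are $O(\delta)$. Enlarge $E$ by the functions $\theta\mapsto\ip{g,\phi_\theta}$, with $g$ in the range of $P_{\le k}+\Pi$. Then $\vartheta\dim E\le C\delta^2$, and
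\begin{equation}\label{eq:small}
u\perp E\quad\Longrightarrow\quad\|T(\rho u)\|_2=\|(I-\Pi)\Psi u\|_2\le\sqrt\vartheta\,\|u\|_{L_2(\rho)} .
\end{equation}

\emph{Step 3: a projection which is bounded on every neuron.} We first lower the weight of neurons of high leverage, following an idea of \cite{CLMMPS}. Let $e(\theta)$ be the vector of values of an orthonormal basis of $E$, and let $\iota=2^{-d}$. Starting from $\omega=1$, iterate
\[
G=\iota I+\int\rho\,\omega\,ee^\top,\qquad \omega=(1+\vartheta\,e^\top G^{-1}e)^{-1}.
\]
The iterates decrease, so they converge to a solution of both equations. It satisfies
\[
\int\rho\,(1-\omega)=\vartheta\int\rho\,\omega\,e^\top G^{-1}e\le\vartheta\dim E\le C\delta^2 .
\]
Define the following functions of $x$:
\[
B=\int\rho\,\omega\,e\,(I-\Pi)\psi_\theta,\qquad g_\theta=\omega\,e^\top G^{-1}B,\qquad \tilde u_\theta=\omega\,(I-\Pi)\psi_\theta-g_\theta .
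\]
For every vector $y$ we have $y^\top B=(I-\Pi)\Psi(\omega\,y^\top e)$ and $\|\omega\,y^\top e\|_{L_2(\rho)}^2\le y^\top Gy$. So $\|y^\top B\|_2^2\le\vartheta\,y^\top Gy$. This has two consequences. First,
\[
\|g_\theta\|_2^2\le\vartheta\,\omega^2e^\top G^{-1}e\le1-\omega\qquad\text{for every }\theta .
\]
Second, $\int\rho\,e\,\tilde u_\theta=\iota G^{-1}B$ has squared $L_2(\mu)$-norm at most $\iota\vartheta\dim E$, which is negligible.

\emph{Step 4: conclusion.} Let $\epsilon_L=\|P_{>L}\Psi\|$ for $L\ge k$. H\"older's inequality gives $\epsilon_L\le C\|T^*P_{>L}\|_{2\to r}$. Both $\vartheta\Pi$ and $(I-\Pi)\Psi\Psi^*(I-\Pi)$ are dominated by $\Psi\Psi^*$. Therefore $\|P_{>L}\Pi\|\le\epsilon_L/\sqrt\vartheta$ and, as in Step~3, $\|P_{>L}g_\theta\|_2\le\epsilon_L/\sqrt\vartheta$. By Lemma~\ref{lem:harm}, $\Pi\psi_\theta$ and $g_\theta$ are tame, uniformly in $\theta$.

The variable $\phi_\theta(X)$ is sub-Gaussian. The functions $P_{\le k}\phi_\theta$, $\Pi\psi_\theta$ and $g_\theta$ are tame with bounded norms. By \eqref{eq:tame}, Fubini's theorem and Markov's inequality, both $\psi_\theta(X)$ and $\tilde u_\theta(X)$ have property (c) with overwhelming probability. Now write
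\[
\psi_\theta-\tilde u_\theta=(1-\omega)\psi_\theta+(\omega\Pi\psi_\theta+g_\theta).
\]
At $X$, the first term has $L_2(\rho)$-norm $\Ot(\delta)$, by (c) and the bound on $\int\rho(1-\omega)$. The second is a tame $L_2(\rho)$-valued function of norm $O(\delta)$, so \eqref{eq:tame} applies to it.

Let $u$ be the projection of $\theta\mapsto\tilde u_\theta(X)$ on $E^\perp$. By Step~3, this projection makes a negligible change with overwhelming probability. Hence $\|u-\psi_\theta(X)\|_{L_2(\rho)}=\Ot(\delta)$. Step~1 now gives (b) and $T(\rho u)(X)=\tau^2+\Ot(\delta)$. Multiplying $u$ by a factor $1+\Ot(\delta)$ and using \eqref{eq:small} gives (a).
\end{proof}

\subsection{Two almost conserved quantities}

It suffices to prove Proposition~\ref{prop:abs} for small $\eta$, which we now fix. Error terms may depend on $\eta$. Put $y=(1+\eta)y_*$ and, for $0<v\le1$ and $z\in\R$,
\[
\Phi(v,z)=\frac yr\,\E\Bigl(\frac{(z+\sqrt vZ)_+}{\ell_*}\Bigr)^r,\qquad a=\Phi',\qquad\rho=\Phi'',\qquad\kappa=\rho'/\rho,\qquad V=za-\Phi .
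\]
Primes denote derivatives in $z$. The next lemma is verified in Appendix~\ref{app:taylor}.

\begin{Lemma}\label{lem:taylor}
We have $-1/v\le\kappa'\le0$ and $0\le\kappa\le\sqrt{r/v}+z_-/v$. For $z\le0$ we have $\rho\le Ce^{-z^2/2}$.

Let $v\ge\eta$, $0\le s=\Ot(1/N)$ and $\zeta=\Ot(N^{-1/2})$, with $\zeta=0$ if $z<-\log d$. Then there is $z^+$ with $a(v-s,z^+)=a+\rho\zeta$, and the values at $(v-s,z^+)$ satisfy
\[
\rho^+-\rho=\rho\bigl[\kappa\zeta+\tfrac12\kappa'(\zeta^2-s)+\Ot(\delta/N)\bigr],\qquad
V^+-V=\rho\bigl[z\zeta+\tfrac12(\zeta^2+s)+\Ot(\delta/N)\bigr],
\]
up to negligible additive errors, uniformly in $z$.
\end{Lemma}

A \emph{state} consists of a number $v$ and a function $z(\theta)$. It defines functions $a,\rho,\kappa,V$ of $\theta$, and the two numbers
\[
R=\int\rho,\qquad W=\int V+vR .
\]
Gaussian integration by parts gives $r\Phi=za+v\rho$, that is, $(r-1)\Phi=V+v\rho$. Thus
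\begin{equation}\label{eq:W}
\int\E\Bigl(\frac{(z+\sqrt vZ)_+}{\ell_*}\Bigr)^r=\frac{qW}{y}.
\end{equation}
If $W\le C$, then Jensen's inequality, \eqref{eq:W} and $\ell_*\sim\sqrt r$ give
\begin{equation}\label{eq:state}
\|a\|_q\le\frac y{\ell_*}\Bigl(\frac{qW}y\Bigr)^{1/q},\qquad\|\rho\|_{r/(r-2)}\le C,\qquad\|z_+\|_r\le C\sqrt r .
\end{equation}
If also $v\ge\eta$, then H\"older's inequality and Lemma~\ref{lem:taylor} give $\int\rho(z^2+\kappa^2)=O(r)$.

\subsection{Proof of Proposition~\ref{prop:abs}}

We maintain a state and an error coefficient $a^{\rm err}$. After $i$ steps the current network is
\[
f_i=\frac{\sqrt N}\tau\,T(a+a^{\rm err}).
\]
Start with $v=1$, $z(w,\pm)=\pm m(w)$ and $a^{\rm err}=0$. By Lemma~\ref{lem:dual}, integration by parts and \eqref{eq:W},
\[
f_0=(1+\eta)f_\circ,\qquad R_0=(1+\eta)\Delta,\qquad W_0=y/q .
\]
We continue as long as
\begin{equation}\label{eq:inv}
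v\ge\eta,\qquad R/R_0,\ W/W_0\in[\tfrac12,2],\qquad\|f_{i-1}-f_0\|_2\le1,\qquad\|a^{\rm err}\|_q\le1 .
\end{equation}

\emph{Step 1: the update.} Condition on the first $i-1$ samples. Apply Lemma~\ref{lem:one} at $X_i$ to the density $\rho/R$ and to $\chi=v\kappa'$. Take for $E$ the span of
\[
\phi_\theta(X_1),\ \dots,\ \phi_\theta(X_{i-1}),\quad \ip{f_{i-1}-f_0,\phi_\theta},\quad z,\quad\kappa .
\]
With overwhelming probability we obtain $u$ as in that lemma and, by \eqref{eq:tame},
\begin{equation}\label{eq:fresh}
|Y_i|+|f_0(X_i)|\le C\Lambda,\qquad|f_{i-1}(X_i)-f_0(X_i)|\le2\Lambda(\|f_{i-1}-f_0\|_2+\delta).
\end{equation}
We stop if one of these events fails. Over all steps, this has negligible probability. Put
\[
t_i=\frac{Y_i-f_{i-1}(X_i)}R=\Ot(1),\qquad s=\frac{t_i^2}N,\qquad\zeta^0=\frac{t_iu}{\tau\sqrt N}.
\]
Define $\zeta$ in the same way, with $u$ truncated at $\pm C\Lambda$ and set to zero where $z<-\log d$. By (c) and the bound $\rho\le Ce^{-z^2/2}$, the norm $\|\zeta-\zeta^0\|_{L_2(\rho)}$ is negligible. Move to the state $(v-s,z^+)$ of Lemma~\ref{lem:taylor}, and add $\rho(\zeta^0-\zeta)$ to $a^{\rm err}$. This addition is negligible in $L_q$, since $\|\rho g\|_q\le\|\rho\|_{r/(r-2)}^{1/2}\|g\|_{L_2(\rho)}$.

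\emph{Step 2: its effect.} We have $f_i=f_{i-1}+t_i\tau^{-2}T(\rho u)$. By (a), $f_i(X_i)=Y_i$. Since $u\perp E$, the values at earlier samples are unchanged, and the increment is orthogonal to $f_{i-1}-f_0$. Hence
\[
\|f_i-f_0\|_2^2=\|f_{i-1}-f_0\|_2^2+\Ot(d^{-k-1}).
\]
Now integrate the two expansions of Lemma~\ref{lem:taylor}. The terms $\int\rho\kappa\zeta$ and $\int\rho z\zeta$ are negligible, because $\zeta^0$ is orthogonal to $\kappa$ and $z$. By (b), both $\int\rho(\zeta^2-s)$ and $\int\rho\kappa'(\zeta^2-s)$ are $\Ot(\delta/N)$. So $R$ changes by $\Ot(\delta/N)$, and $\int V$ changes by $sR+\Ot(\delta/N)$. As $v$ decreases by $s$, the quantity $W$ changes by $\Ot(\delta/N)$.

\emph{Step 3: all samples are absorbed.} Summing over the steps performed, $\|f_i-f_0\|_2$, $R-R_0$ and $W-W_0$ are $\Ot(\delta)$, and $a^{\rm err}$ is negligible. So only the first condition in \eqref{eq:inv} could fail. Up to a negligible $L_2$ error, $Y-f_0(X)$ has bounded fourth moment. Thus \eqref{eq:fresh} and the law of large numbers give
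\[
1-v=\frac1N\sum_{j\le i}t_j^2\le\frac{\|Y-f_0\|_2^2}{R_0^2}+o_\PP(1)
\]
simultaneously for all steps performed. By \eqref{eq:KKT},
\[
\|Y-f_0\|_2^2=\|\Delta h-\eta f_\circ\|_2^2\le\Delta^2+\eta^2\|f_\circ\|_2^2 .
\]
Hence $v\ge2\eta-C\eta^2-o_\PP(1)$, with $C$ independent of $\eta$. With probability tending to one, all $N$ steps are performed and $f_N$ interpolates the data. By \eqref{eq:state}, its coefficient has norm at most
\[
(1+o(1))\frac{\sqrt N\,y}{\tau\ell_*}=(1+\eta+o(1))\M .
\]
This proves Proposition~\ref{prop:abs}.

\section{Control of the estimation part}\label{sec:est}

\subsection{The dual certificate}

\begin{Lemma}\label{lem:cert}
Let $(X_i,\chi_i)$ be independent copies of $(X,\chi)$, where $|\chi|\le B$ for a fixed $B$. Put
\[
S(w)=\frac1{\tau\sqrt N}\sum_{i\le N}\bigl(\chi_i\psi_w(X_i)-\E[\chi\psi_w(X)]\bigr).
\]
Then $\E\|m+S\|_{L_r(\pi)}\le\ell_*\bigl(\max(1,\|\chi\|_2)+o(1)\bigr)$.
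\end{Lemma}

\begin{proof}
Let $\psi_w^{>}=\psi_w\one\{|\psi_w|>\Lambda\}$ and $\beta=2/\max(k,2)\le1$. By \eqref{eq:hyper}, $\E\exp(2c|\psi_w(X)|^\beta)\le C$. Hence
\[
\E\exp\Bigl(c\Bigl(\sum_i|\psi_w^{>}(X_i)|\Bigr)^\beta\Bigr)\le\bigl(1+Ce^{-c\Lambda^\beta}\bigr)^N\le2 .
\]
So the part of $S$ coming from $\psi^{>}$ has $L_r(\pi\otimes\PP)$-norm $O(r^{1/\beta}/\sqrt N)=o(\sqrt r)$. For fixed $w$, the rest is a sum of independent centered variables $\zeta_i=\Ot(N^{-1/2})$. Their variances are at most $s_w^2/N$, where $s_w=\|\chi\psi_w\|_2/\tau\le B$.

We use Lindeberg's replacement. Fix $\eta\in(0,1)$ and let $g(z)=\E|z+\eta Z|^r\ge|z|^r$. The function $g''$ is even, nondecreasing on $[0,\infty)$, and proportional to $\rho(\eta^2,z)+\rho(\eta^2,-z)$. The bounds on $\kappa$ in Lemma~\ref{lem:taylor} therefore show that $\log g''$ is $\sqrt r/\eta$-Lipschitz. Since $r/N\le\delta^2$, Taylor's formula gives, for large $d$ and all $z$,
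\[
\E g(z+\zeta_i)\le g(z)+(1+\eta)\frac{s_w^2}{2N}g''(z)\le\E g\bigl(z+(1+\eta)s_wZ/\sqrt N\bigr).
\]
Replace the summands one at a time and integrate over $w$. With $s=\|\chi\|_2$, this yields
\[
\E\|m+S\|_r\le\|m+sZ\|_r+\gamma_r\bigl(\|s_w-s\|_r+\eta B+\eta\bigr)+o(\sqrt r).
\]
By \eqref{eq:diag}, $\int s_w^2\,d\pi=s^2$. The map $w\mapsto s_w$ is $O(d^{-1/2})$-Lipschitz, so concentration on the sphere gives $\|s_w-s\|_r=O(\sqrt{r/d})$. Finally, $\|m+sZ\|_r\le\ell_*+(s-1)_+\gamma_r$ and $\gamma_r\le\ell_*$. Let $\eta\to0$.
\end{proof}

We shall use the lemma through the following identity, valid for $f=Ta$:
\begin{equation}\label{eq:cert}
\ip{\chi,f}_N+\ip{h-\chi,f}=\frac{y_*}{\M\ell_*}\int a\,(m+S)\,d\pi+\bigl(\ip{\chi,P_{\le k}f}_N-\ip{\chi,P_{\le k}f}\bigr).
\end{equation}
By Cauchy--Schwarz in an orthonormal basis, the supremum of the last term over $\|f\|_2\le K$ has expectation at most $CKB\sqrt{d^k/N}=o(1)$.

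\subsection{Proof of Proposition~\ref{prop:est}}

By Proposition~\ref{prop:abs}, we may enlarge $\eta_d$ so that $\mathcal I\ne\emptyset$ with probability tending to one. Fix $t\in(0,1)$. The constants $c,C$ below do not depend on $t$.

\emph{Step 1: a rough bound.} By Lemma~\ref{lem:harm}, a function $Ta$ with $\|a\|_q\le3\M$ is within $o(1)$ in $L_2$ of a polynomial of bounded degree. So \eqref{eq:hyper} gives
\begin{equation}\label{eq:L1L2}
\|Ta\|_2\le C\|Ta\|_1+o(1).
\end{equation}
Let $\epsilon_i$ be independent signs. By symmetrization, contraction and sub-Gaussianity,
\[
\E\sup_{\|a\|_q\le2\M}\bigl(\|Ta\|_1-\ip{1,|Ta|}_N\bigr)\le\frac{4\M}N\,\E\Bigl\|\sum_i\epsilon_i\phi_w(X_i)\Bigr\|_{L_r(\pi)}\le C\M\sqrt{r/N}\le C .
\]
Every $f\in\mathcal I$ has $\ip{1,|f|}_N=\ip{1,|Y|}_N$. Define the deterministic class
\[
\mathcal T=\{Ta:\ \|a\|_q\le(1+\eta_d)\M,\ \|Ta\|_2\le t^{-3}\}.
\]
By Markov's inequality, $\Omega_0=\{\emptyset\ne\mathcal I\subset\mathcal T\}$ has probability at least $1-Ct^3-o(1)$.

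\emph{Step 2: the samples with small residual.} Let $J=\one\{|h|\le t\}$ and $A(f)=\ip{J,|f-f_\circ|}$. Given $X$, the event $J=1$ says that $\xi$ lies within $\Delta t$ of $(f_\circ-f^*)(X)$. By $(A_4)$, its conditional probability is at most $Ct$. It is at least $c_Kt$ where $|f_\circ-f^*|\le K$, and the complement of this set has measure at most $C/K^2$. Take $K$ to be a large constant. Then \eqref{eq:L1L2} and Cauchy--Schwarz give
\begin{equation}\label{eq:A}
\E J\sim t,\qquad A(f)\ge ct\,\|f-f_\circ\|_2-o(1)\quad\text{for }f\in\mathcal T .
\end{equation}
Up to a negligible $L_2$ error, $h$ has bounded fourth moment. So there is $B=B(t)$ with $\|h\one\{|h|>B\}\|_2\le t^6$ for large $d$. Put $\chi=h\one\{t<|h|\le B\}$ and
\[
U(f)=\ip{\chi,f}_N+\ip{h-\chi,f}+\frac{2t}N\sum_{i\le N}J_i\Bigl(\frac{A(f)}{\E J}-|f-f_\circ|(X_i)\Bigr).
\]

\emph{Step 3: lower bound on $U$.} Let $f\in\mathcal I\cap\mathcal T$. Up to an error which is $o(1)$ in mean, uniformly in $f$, the first two terms of $U(f)$ add up to
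\[
\ip{\chi,Y}+\ip{h-\chi,f}=y_*+\ip{h-\chi,f-f_\circ-\Delta h}\ge y_*-tA(f)-Ct^3 .
\]
When $J_i=1$ we have $|f-f_\circ|(X_i)\le\Delta t$. So the last term is at least $2tA(f)-Ct^3$, up to an error of the same kind. Outside $\Omega_0$ we use $\sup_{\mathcal T}U\ge U(0)$ and $\E|U(0)|=o(1)$. Altogether,
\begin{equation}\label{eq:lower}
\E\sup_{\mathcal T}U\ge y_*+t\,\E\bigl[\one_{\Omega_0}\sup_{\mathcal I}A\bigr]-Ct^3-o(1).
\end{equation}

\emph{Step 4: upper bound on $U$.} Condition on $(J_i)$ and on the samples with $J_i=0$. This fixes the first two terms of $U$, whose sum we call $F(f)$. The third is a sum of independent centered terms. Symmetrization replaces it by $\frac{4t}N\sum_iJ_i\epsilon_i|f-f_\circ|(X_i)$. The contraction principle holds with an offset \cite{MZ}: for any functionals $F$ and $x_i$,
\[
\E\sup_f\Bigl(F(f)+\sum_i\epsilon_i|x_i(f)|\Bigr)\le\E\sup_f\Bigl(F(f)+\sum_i\epsilon_ix_i(f)\Bigr).
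\]
The resulting term involving $f_\circ$ does not depend on $f$ and has mean zero. With $\tilde\chi=\chi+4tJ\epsilon$, we obtain
\[
\E\sup_{\mathcal T}U\le\E\sup_{f\in\mathcal T}\bigl(\ip{\tilde\chi,f}_N+\ip{h-\tilde\chi,f}\bigr).
\]
Now $\|\tilde\chi\|_2^2\le1+16t^2\,\E J\le1+Ct^3$. By \eqref{eq:cert}, H\"older's inequality and Lemma~\ref{lem:cert}, the right side is at most $y_*+Ct^3+o(1)$. Comparing with \eqref{eq:lower} and \eqref{eq:A} gives
\[
\E\bigl[\one_{\Omega_0}\sup_{f\in\mathcal I}\|f-f_\circ\|_2\bigr]\le Ct+o(1).
\]
Letting $t\to0$ proves Proposition~\ref{prop:est}.

\subsection{Proof of Theorem~\ref{thm:main}}

When an interpolant exists, $\hat a$ exists and is unique, because $L_q$ is reflexive and strictly convex. The two propositions give $\|\hat a\|_q\le(1+o_\PP(1))\M$ and $\|\hat f-f_\circ\|_2\to0$ in probability. Apply \eqref{eq:cert} to $\hat f$ with $\chi=h\one\{|h|\le B\}$. This yields
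\[
1-C\|h-\chi\|_2-o_\PP(1)\le\frac{\|\hat a\|_q}\M\cdot\frac{\|m+S\|_r}{\ell_*}.
\]
The first factor is at most $1+o_\PP(1)$, and the second has mean at most $1+o(1)$. Letting $B\to\infty$ forces the first factor to converge to $1$ in probability. The statement on $\hat f_p$ is proved in Appendix~\ref{app:width}.

\section{Proofs of the corollaries}\label{sec:cor}

By Theorem~\ref{thm:main}, it suffices to study $f_\circ$. Put $e=f^*-f_\circ$. Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:e}
\Delta h=\xi+e(X),\qquad\|T^*e\|_r\le C\sqrt{r/N}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:BO}]
By duality, $\mathcal K$ is the maximum of $\ip{g,f^*}$ over $g\in L_2(\mu)$ with $\|g\|_2\le1$ and $\|T^*g\|_r\le\sqrt{r/N}$. Since $\ip{e,f_\circ}\ge0$, \eqref{eq:e} gives $\|e\|_2^2\le\ip{e,f^*}\le C\mathcal K$.

For the converse, take a maximizer $g$. Since $c_0\ne0$, its mean is $O(\sqrt{r/N})$. Subtracting the mean changes $\ip{g,f^*}$ by $o(1)$. By Lemma~\ref{lem:harm}, $m_g$ is then within $o(1)$ in $L_r$ of a centered polynomial $\pol$ of bounded degree. Moreover, $\|\pol\|_r\le C\sqrt r$, and hence $\|\nabla\pol\|_r\le C$.

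Extend $\pol$ to $\R^d\setminus\{0\}$ as a function homogeneous of degree zero, and let $G\sim\mathcal N(0,I_d)$. Since $r\le d/2$, we still have $\|\nabla\pol(G)\|_r\le C$. The Maurey--Pisier inequality \cite{Pis} states that
\[
\E F(\pol(G))\le\E F\bigl(2|\nabla\pol(G)|Z\bigr)\qquad\text{for every convex }F .
\]
Take $F(z)=\E|tz+sZ|^r$, where $s=\|\xi/\sigma_\xi+tg\|_2\le\sqrt{1+t^2}$ and $0\le t\le1$. We obtain
\[
\ell(\xi/\sigma_\xi+tg)\le\gamma_r\bigl(s^2+4t^2\|\nabla\pol(G)\|_r^2\bigr)^{1/2}+o(1)\le\gamma_r(1+Ct^2)+o(1).
\]
The optimality of $h$ and $\ell_*\ge\gamma_r$ now give
\[
y_*\ge\frac{\sigma_\xi+t\mathcal K}{1+Ct^2}-o(1).
\]
The choice $t=c\mathcal K$ yields $y_*\ge\sigma_\xi+c\mathcal K^2-o(1)$. On the other hand, $y_*=\ip{h,\xi}+\ip{h,f^*}\le\sigma_\xi+C\|e\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stairs}]
Lemma~\ref{lem:harm} gives $\|P_{>l}f_\circ\|_2\le C\sqrt{\alpha_{l+1}}\to0$ and $\|T^*P_{>l}e\|_r=o(\sqrt{r/N})$. So $\pol=T^*P_{\le l}e$ satisfies $\|\pol\|_r\le C\sqrt{r/N}$. For $j\le l$ we have $\|P_je\|_2\le Cd^{j/2}\|P_j\pol\|_2$, and it remains to show that this tends to zero. The case $j=0$ is immediate.

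In the first case, Poincar\'e's inequality and Lemma~\ref{lem:harm} give $\|P_j\pol\|_2\le C\|\nabla\pol\|_2\le C/\sqrt N$ for $1\le j\le k$. This suffices because $d^k/N\to0$.

In the second case, let $f^*$ depend on $d_0$ coordinates. By uniqueness, $f_\circ$ is invariant under the orthogonal maps fixing them. So $\pol=\sum_{|\beta|\le l}\pol_\beta w^\beta$ involves only these coordinates. Their joint density is at least $\exp(-Cr)$ on the ball of radius $\sqrt r$ in $\R^{d_0}$. Rescale this ball to the unit ball, and use the equivalence of norms on polynomials of degree at most $l$. This gives $r^{|\beta|/2}|\pol_\beta|\le C\|\pol\|_r$. Only monomials with $|\beta|\ge j$ contribute to $P_j\pol$, so
\begin{equation}\label{eq:deg}
\|P_je\|_2\le C(d/r)^{j/2}\sqrt{r/N}=C\alpha_j^{-1/2}.
\end{equation}
This tends to zero for $j\le l$.
\end{proof}

Theorem~\ref{thm:intro} follows, since there $\alpha_j\sim d^{(s-t)-j(1-t)}$.

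\begin{proof}[Proof of Corollary~\ref{cor:onset}]
Here $r\to\infty$, $\alpha_1\to\infty$ and $\alpha_3\to0$. The previous proof with $l=2$, up to \eqref{eq:deg}, shows that $P_{\le1}e\to0$ and $P_{>2}f_\circ\to0$. Let
\[
\Delta_0=\|Y-P_{\le1}f^*\|_2,\qquad h_0=(Y-P_{\le1}f^*)/\Delta_0 .
\]
Then $\Delta_0^2\to\sigma_\xi^2+\sum_{j\ge2}g_j^2$ and $y_*=\Delta_0\ip{h,h_0}+o(1)$. Since $d\lambda_2\to\sqrt2\,c_2$, Lemma~\ref{lem:harm} gives, in $L_r$,
\[
m_{h_0}/\sqrt r=\beta\,(w_1/\sqrt r)^2+o(1),\qquad\text{where }\beta^2=\alpha/(4\alpha_c).
\]
As $1\ll r\ll d$, Laplace's method gives, uniformly over quadratic polynomials $\pol$ with bounded coefficients,
\[
\gamma_r^{-1}\bigl\|Z+\sqrt r\,\pol(w_1/\sqrt r)\bigr\|_r\longrightarrow\Gamma(\pol)=\sup_{s,v\in\R}|s+\pol(v)|\exp\Bigl(\frac{1-s^2-v^2}2\Bigr).
\]
We have $\Gamma\ge1$, with equality exactly for $\pol(v)=\beta'v^2$, $|\beta'|\le1/2$. Indeed, if $\Gamma(\pol)=1$, then taking $s=\pm1$ gives $|\pol(v)|\le\exp(v^2/2)-1$. Conversely,
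\[
|s|+v^2/2\le(1+s^2+v^2)/2\le\exp\bigl((s^2+v^2-1)/2\bigr).
\]

Let $\alpha\le\alpha_c$. Then $\ell(h_0)/\gamma_r\to1$, so the optimality of $h$ gives $y_*\ge\Delta_0-o(1)$. Thus $h-h_0\to0$. Comparing the coefficients of $\xi$ gives $\Delta-\Delta_0\to0$. Hence $f_\circ-P_{\le1}f^*\to0$.

Let $\alpha>\alpha_c$, and suppose that $P_2f_\circ\to0$ along a subsequence. Then $h-h_0\to0$ and $y_*/\Delta\to1$, so $\ell_*/\gamma_r\to1$ by Lemma~\ref{lem:dual}. By the previous proof, $m/\sqrt r$ is within $o(1)$ in $L_r$ of a quadratic polynomial in $w_1/\sqrt r$ with bounded coefficients. Its leading coefficient tends to $\beta$. Since $|\beta|>1/2$, this contradicts the description of $\{\Gamma=1\}$. So $\liminf\|P_2f_\circ\|_2>0$. Finally, by \eqref{eq:KKT},
\[
\Delta_0^2=\|\Delta h+P_2f_\circ\|_2^2+o(1)\ge\Delta^2+\|P_2f_\circ\|_2^2-o(1),
\]
and $\Delta^2-\sigma_\xi^2$ is the excess risk of $f_\circ$.
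\end{proof}

\appendix
\section{Appendix}

\subsection{Verification of Lemma~\ref{lem:taylor}}\label{app:taylor}

The function $\rho(v,z)$ is proportional to $\int_0^\infty x^{r-2}e^{-(x-z)^2/2v}\,dx$. The probability law with density proportional to this integrand is log-concave. It has variance at most $v$ by the Brascamp--Lieb inequality \cite{BL}. Its cumulants $\mathfrak c_j$ therefore satisfy $|\mathfrak c_j|\le Cv^{j/2}$ for $j=3,4$. Differentiation gives
\[
\kappa'=\mathfrak c_2/v^2-1/v\in[-1/v,0],\qquad\kappa''=\mathfrak c_3/v^3,\qquad\kappa'''=\mathfrak c_4/v^4 .
\]
Since $\rho$ increases with $z$, we have $\kappa\ge0$. At $z=0$ the above law has second moment $(r-1)v$, so $\kappa(v,0)\le\sqrt{r/v}$. This proves the bounds on $\kappa$. For $z\le0$ we have $\rho(v,z)\le e^{-z^2/2v}\rho(v,0)$, and $\rho(v,0)\le C$ because $\ell_*\ge\gamma_r$.

For $t\in[0,1]$, define $z_t$ by $a(v-ts,z_t)=a+t\rho\zeta$. A subscript $t$ denotes evaluation at $(v-ts,z_t)$. The heat equation $\partial_v\Phi=\Phi''/2$ gives
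\[
\dot z_t=\frac{\rho}{\rho_t}\zeta+\frac s2\kappa_t,\qquad\dot\rho_t=\rho\zeta\kappa_t-\frac s2\rho_t\kappa_t',\qquad\dot V_t=\rho\zeta z_t+\frac s2\rho_t .
\]

Suppose that $z\ge-\log d$. As long as $|z_t-z|\le1$, we have $\kappa_t=\Ot(\sqrt r)$, and therefore
\[
\rho_t=\rho\bigl(1+\Ot(\sqrt{r/N})\bigr),\qquad z_t=z+t\zeta+\Ot(\sqrt r/N).
\]
By continuity, the path exists and obeys these estimates on all of $[0,1]$. The heat equation also gives $\partial_v\kappa=\kappa''/2+\kappa\kappa'$. So $\partial_v\kappa$ and $\partial_v\kappa'$ are $\Ot(\sqrt r)$ near the path, and
\[
\kappa_t=\kappa+t\kappa'\zeta+\Ot(\sqrt r/N),\qquad\kappa_t'=\kappa'+\Ot(N^{-1/2}).
\]
Insert these estimates in $\dot\rho_t$ and $\dot V_t$ and integrate. Both expansions follow, with error $\rho\,\Ot(\sqrt r/N^{3/2})=\rho\,\Ot(\delta/N)$.

Suppose now that $z<-\log d$, so that $\zeta=0$. The path exists because $a(v,\cdot)$ is a bijection from $\R$ onto $(0,\infty)$. The equation for $\dot\rho_t$ gives $\rho_t\le2\rho$, which is negligible. So both increments are negligible.

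\subsection{Finite width}\label{app:width}

Let $\pi_p$ be the empirical measure of $w_1,\dots,w_p$. Then $\hat f_p$ is the estimator \eqref{eq:est} with $\pi_p$ in place of $\pi$. Condition on the data, and consider
\[
F(w)=\bigl((\phi_w(X_i))_{i\le N},\ \phi_w\bigr)\in\R^N\oplus L_2(\mu),\qquad|F(w)|\le D=C\sqrt{Nd}.
\]
For $\nu\in\{\pi,\pi_p\}$ let $K_\nu=\{\int aF\,d\nu:\|a\|_{L_q(\nu)}\le1\}$. Its support function is $g\mapsto\|g\cdot F\|_{L_r(\nu)}$. By symmetrization and contraction,
\[
\E\sup_{|g|\le1}\Bigl|\int|g\cdot F|^r\,d(\pi_p-\pi)\Bigr|\le\frac{4rD^r}{\sqrt p}\le\frac{N^{-r}}d
\]
for $p\ge d^{Ar}$, with $A$ large enough. So with probability tending to one, $K_\pi$ and $K_{\pi_p}$ are at Hausdorff distance at most $1/N$.

The kernel matrix of the sample is $\sum_l\lambda_l^2D_l\,[Q_l(X_i\cdot X_j)]_{i,j}$, a sum of positive semidefinite terms. Choose $l>2k+4$ with $c_l\ne0$. By \eqref{eq:gegen}, the off-diagonal entries of that term are $o(1/N)$ with probability tending to one. The kernel matrix then dominates $cI$. Hence any $y\in\R^N$ is interpolated by a coefficient $a$ with $\|a\|_q\le\|a\|_2\le C|y|$, and this coefficient has $\|Ta\|_2\le C|y|$.

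It follows that the projections of $K_\pi$ and $K_{\pi_p}$ on $\R^N$ agree up to a factor $1+O(1/N)$. So do the two minimal norms. Thus $((Y_i)_{i\le N},\hat f_p)$ is within $O(\M/N)=o(1)$ of a point of $(1+o_\PP(1))\M K_\pi$. Correcting the values of that point at the samples changes its coefficient and its function by $o(1)$. So $\hat f_p$ is within $o(1)$ in $L_2(\mu)$ of an interpolant of infinite width and norm at most $(1+o_\PP(1))\M$. Proposition~\ref{prop:est} completes the proof of Theorem~\ref{thm:main}.

\begin{thebibliography}{CLM+15}
\small
\bibitem[ALSS26]{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang, M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
\bibitem[Bac17]{Bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18, 2017.
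\bibitem[BDRV23]{BDRV} F.~Bartolucci, E.~De Vito, L.~Rosasco, S.~Vigogna. Understanding neural networks with reproducing kernel Banach spaces. \emph{Appl. Comput. Harmon. Anal.} 62, 2023.
\bibitem[Bec92]{Bec} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{Proc. Natl. Acad. Sci. USA} 89, 1992.
\bibitem[BL76]{BL} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem[BLLT20]{BLLT} P.~Bartlett, P.~Long, G.~Lugosi, A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem[BS26]{BS} D.~Barzilai, O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem[CLM+15]{CLMMPS} M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng, A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
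\bibitem[CLW25]{CLW} H.~Chen, J.~Long, L.~Wu. A duality framework for analyzing random feature and two-layer neural networks. \emph{Ann. Statist.}, 2025.
\bibitem[CMM21]{CMM} M.~Celentano, T.~Misiakiewicz, A.~Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.
\bibitem[DRSY22]{DRSY} K.~Donhauser, N.~Ruggeri, S.~Stojanovic, F.~Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. \emph{ICML}, 2022.
\bibitem[Eld13]{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem[GLSS18]{GLSS} S.~Gunasekar, J.~Lee, D.~Soudry, N.~Srebro. Characterizing implicit bias in terms of optimization geometry. \emph{ICML}, 2018.
\bibitem[GMMM21]{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
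\bibitem[KB26]{KB} G.~Kur, P.~Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956, 2026.
\bibitem[KZSS21]{KZSS} F.~Koehler, L.~Zhou, D.~Sutherland, N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem[LM15]{LM} S.~Lovett, R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem[MMM22]{MMM} S.~Mei, T.~Misiakiewicz, A.~Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.} 59, 2022.
\bibitem[MZ03]{MZ} R.~Meir, T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem[OV00]{OV} F.~Otto, C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
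\bibitem[Pis86]{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem[Zyg59]{Zyg} A.~Zygmund. \emph{Trigonometric Series}, Vol.~II, Chapter~X. Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
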